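# A Short Proof of the Bias and Variance Bounds for Dynamic Bayesian Multitaper Spectral Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic Bayesian multitaper (DBMT) estimator of Das and Babadi smooths tapered Fourier coefficients across data windows. Its bias and variance bounds were derived by expanding moments over pairs and quadruples of windows and then importing estimates for prolate spheroidal wave functions. In this paper, we give a direct proof. At a fixed frequency, the DBMT estimate is the ordinary multitaper estimate of a single stationary Gaussian window. The bias bound then follows by splitting one integral, and a finite-sample variance bound follows from Bessel's inequality. The published form of the variance bound also compares smoothing weights at different frequencies, a step that the original argument leaves out. We supply this step in the narrow-band regime for which the bound is stated, and show that some restriction on the bandwidth is necessary.

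**Index Terms.** Multitaper analysis, state-space models, bias-variance trade-off, Bessel's inequality.

## I. Introduction

The multitaper (MT) method [2] is a standard tool for estimating the spectrum of a stationary time series. For non-stationary data it is usually applied to one window at a time, which ignores what neighboring windows have in common. State-space methods recover this information by linking the Fourier coefficients of successive windows [1], [4]–[6]. For one such method, the DBMT estimator, Das and Babadi give bounds on the bias and the variance [1, Theorems 1 and 2]. These two bounds are the main theoretical result of their paper.

Their proof, the only one we know of, has three drawbacks. First, it carries the window indices through every moment calculation, so that the variance becomes a fourfold sum of double integrals of products of four prolate functions. Second, both arguments are completed by appeal to the analysis of Lii and Rosenblatt [7]. Third, the variance calculation identifies the frequency being estimated with the variable of integration, and this needs justification.

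In this paper, we sum over the windows *before* taking moments. What remains is one stationary Gaussian vector, whose MT mean and variance are handled in a few lines using orthonormality of the tapers. This removes the first two drawbacks. An elementary monotonicity property of the weights removes the third. We obtain both bounds with their original constants.

Section II fixes the model and relates our argument to earlier work. Section III gives the reduction and states the theorems, and Section IV concludes. The proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. The Tapers

Frequencies are taken modulo 1, and integrals without limits are over $[-1/2,1/2]$. As in [1], fix a window length $W$, a bandwidth $0<B<1/2$, and a number of tapers $1\le K\le\lfloor 2WB\rfloor-1$.

The Slepian tapers $u^{(k)}$ [3] are the real orthonormal eigenvectors of the matrix with entries $\int_{-B}^{B}e^{i2\pi\zeta(l-m)}d\zeta$, $0\le l,m<W$. Their eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. Set

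$$
U_k(\beta):=\sum_{l=0}^{W-1}u^{(k)}_l e^{-i2\pi\beta l},\qquad
\Phi:=\frac1K\sum_{k=1}^K|U_k|^2,\qquad
\bar\lambda:=\frac1K\sum_{k=1}^K\lambda_k .
$$

By these definitions, the $U_k$ are orthonormal over a period and $\int_{-B}^B|U_k|^2=\lambda_k$. Hence $\Phi$ is a probability density with mass $\bar\lambda$ in $[-B,B]$.

The tapers in [1] are chosen to have eigenvalues near 1. We need only $\lambda_K\ge1/2$, and only in the last step of Appendix A. This holds for every $K\le\lfloor2WB\rfloor-1$ by [11, Theorem 3.3].

### B. Connection to Existing Literature

The stationary ingredients of our proof are classical. Writing the MT mean as a convolution with $\Phi$ goes back to Thomson [2], and [8] describes $\Phi$ quantitatively. Lii and Rosenblatt [7] bound the variance in terms of the supremum of the spectrum. Andén and Romero [9] point out that only orthogonality of the tapers matters for that bound.

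Closest to our finite-sample estimates are those of Karnik, Romberg and Davenport [10, Theorems 2 and 3] for stationary complex data. They split the bias into in-band and out-of-band parts, and control the variance by a local root mean square of the spectrum. None of these bounds is used below.

The representation of the smoother as a weighted sum of windows is from [4] and [1]. Our contribution is the reduction of Section III-A, the resulting short proof, and the comparison of weights in Appendix B.

### C. Problem Formulation

*1) The model.* The real-valued data in window $s=1,\dots,N$ are

$$
\tilde y_{s,l}=\int e^{i2\pi\beta l}\,dz_s(\beta)+v_{s,l},\qquad 0\le l<W,
$$

where $v$ is independent white Gaussian noise of variance $\sigma^2$. The increments are the stationary solution of $dz_{s+1}=\alpha\,dz_s+d\epsilon_s$, with $0\le\alpha<1$. The $d\epsilon_s$ are independent zero-mean Gaussian orthogonal increment processes of spectral density $q>0$. The data are thus jointly Gaussian with mean zero and

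$$
\mathbb E[\tilde y_{s,l}\,\tilde y_{t,m}]
=\int e^{i2\pi\beta(l-m)}\big(\alpha^{|s-t|}D(\beta)+\sigma^2\delta_{st}\big)\,d\beta,
\qquad D:=\frac{q}{1-\alpha^2}. \tag{1}
$$

*2) The estimator.* The theorems of [1] concern the DBMT estimate with known parameters, in its steady-state form:

$$
\widehat D_n(f):=\frac1K\sum_{k=1}^K|Z_k|^2,\qquad
Z_k:=\sum_{s=1}^N a_s\sum_{l=0}^{W-1}u_l^{(k)}e^{-i2\pi fl}\,\tilde y_{s,l}. \tag{2}
$$

The weights are $a_s=\eta\gamma^{|s-n|}$. They depend on $f$ through the positive solution $p$ of the scalar Riccati equation:

$$
p=\frac{\alpha^2p}{1+cp}+q(f),\qquad
\gamma=\frac{\alpha}{1+cp},\qquad
\eta=b\,\frac{cp}{1+cp}. \tag{3}
$$

Here $c$ is the observation precision, written $rW/\sigma^2$ in [1]. The constant $b$ is a normalization. It is $1/(rW)$ in [1, Appendix A], where $\sigma^2$ is absorbed into $q$, and $1$ in [1, Appendix B]. We allow any $b,c>0$, which may vary with $W$. The two functions appearing in the bounds of [1] are

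$$
\kappa_n(f):=\sum_{s,t=1}^N a_sa_t\,\alpha^{|s-t|},\qquad
\mu_n(f):=\sum_{s=1}^N a_s^2. \tag{4}
$$

*3) Conventions.* Three points in the statements of [1] need to be made precise.

- The denominator of $D$ is printed there as $1-\alpha$. Stationarity forces $D=\alpha^2D+q$, and the covariance identity used in [1] requires the value in (1).
- We fix $f$, and take $D$ to be bounded and continuous at $f$. This regularity is implicit in the supremum and the $o(1)$ term of [1]. We write $M:=\sup D$.
- The scaling listed in [1] is $K,N,W\to\infty$, $B\to0$, $BW\to\rho$. Since $K<2WB$, the conditions $K\to\infty$ and $BW\to\rho$ cannot both hold. We use only $B\to0$, so both bounded and growing $K$ are covered.

## III. Theoretical Analysis

### A. Pooled Window Interpretation

Fix $n$ and $f$, and hence the weights. Define the pooled window

$$
\xi_l:=\sum_{s=1}^N a_s\,\tilde y_{s,l},\qquad 0\le l<W.
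$$

By (1) and (4), $\xi$ is real, zero-mean and Gaussian, with $\mathbb E[\xi_l\xi_m]=\int e^{i2\pi\beta(l-m)}S(\beta)\,d\beta$, where

$$
S(\beta):=\kappa_n(f)\,D(\beta)+\mu_n(f)\,\sigma^2. \tag{5}
$$

Exchanging the sums in (2) gives $Z_k=\sum_l u_l^{(k)}e^{-i2\pi fl}\xi_l$. Thus *$\widehat D_n(f)$ is the ordinary MT estimate of a stationary window with spectrum $S$.* In particular,

$$
\begin{aligned}
\mathbb E[Z_k\overline{Z_j}]&=\int S(\beta)\,U_k(f-\beta)\,\overline{U_j(f-\beta)}\,d\beta,\\
\mathbb E[Z_kZ_j]&=\int S(\beta)\,U_k(f-\beta)\,U_j(f+\beta)\,d\beta .
\end{aligned} \tag{6}
$$

### B. Bias and Variance Analysis

**Theorem 1.** *In the setting of Section II, for all $N,n,W,B,K$,*

$$
\big|\mathbb E[\widehat D_n(f)]-D(f)\big|
\le(1-\bar\lambda)\,\kappa_n(f)M+|1-\kappa_n(f)|\,D(f)+\mu_n(f)\sigma^2+\kappa_n(f)\,\omega(B),
$$

*where $\omega(B):=\sup_{|\beta|\le B}|D(f-\beta)-D(f)|$ is $o(1)$ as $B\to0$.*

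**Theorem 2.** *In the same setting, let $R:=\big(\int D(f-\beta)^2\,\Phi(\beta)\,d\beta\big)^{1/2}$, so that $R\le M$. For all $N,n,W,B,K$,*

$$
\operatorname{Var}\{\widehat D_n(f)\}\le\frac2K\big[\kappa_n(f)R+\mu_n(f)\sigma^2\big]^2. \tag{7}
$$

*Moreover, there is $B_0>0$, depending only on $\alpha$, $D$ and $f$, such that whenever $B\le B_0$,*

$$
\operatorname{Var}\{\widehat D_n(f)\}\le\frac2K\Big[\sup_\beta\big\{\kappa_n(\beta)D(\beta)+\mu_n(\beta)\sigma^2\big\}\Big]^2. \tag{8}
$$

Both theorems are proved in Appendix A. We first comment on their scope.

***Remark 1.*** Theorem 1 is [1, Theorem 1] with the $o(1)$ term made explicit. Inequality (8) is [1, Theorem 2], in the regime $B\to0$ assumed there, and it has no error term. The constant 2 is sharp. For constant $D$ and $f=0$, the $Z_k$ are independent real Gaussians of equal variance, and both (7) and (8) are equalities.

***Remark 2.*** In (5), the weights are frozen at $f$ while $\beta$ varies. In (8), they vary with $\beta$. The proof in [1] passes from one expression to the other without argument. Appendix B-B shows that, for any fixed $B$, some continuous spectrum violates (8). The dependence of $B_0$ on $D$ is therefore unavoidable.

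***Remark 3.*** The proofs of Theorem 1 and of (7) work for any real deterministic weights. They therefore also cover the exact smoother, of which (2) is a steady-state approximation. With the stationary prior, the exact weights form the $n$th column of

$$
b\,cD(f)A\,\big(I+cD(f)A\big)^{-1},\qquad A:=(\alpha^{|s-t|})_{s,t=1}^N .
$$

Let $A$ have eigenvalues $\nu_j>0$ and real orthonormal eigenvectors $w_j$, and put $t_j=cD(f)\nu_j/(1+cD(f)\nu_j)$. Then (4) gives $\kappa_n=b^2\sum_j\nu_jt_j^2w_{j,n}^2$ and $\mu_n=b^2\sum_jt_j^2w_{j,n}^2$. Both increase with $D(f)$, so the supremum in (8) is at least $\kappa_n(f)M+\mu_n(f)\sigma^2$. For these weights, (7) implies (8) for every $B$.

## IV. Concluding Remarks

At a fixed frequency, smoothing across windows acts on the MT estimate only by replacing the spectrum $D+\sigma^2$ with $\kappa_n(f)D+\mu_n(f)\sigma^2$. Once this is observed, the bias and variance of the DBMT estimator are no harder to bound than those of the stationary MT estimator. The Riccati equation is needed only to put the variance bound in the form (8). As in [1], the effect of estimating $\alpha$ and $q$ from the data is not addressed.

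## Appendix A: Proofs of Theorems 1 and 2

Write $\kappa=\kappa_n(f)$ and $\mu=\mu_n(f)$. Both are nonnegative.

### A. Proof of Theorem 1

By (6), $\mathbb E[\widehat D_n(f)]=\int S(f-\beta)\Phi(\beta)\,d\beta$. Therefore

$$
\mathbb E[\widehat D_n(f)]-D(f)
=\kappa\int\big(D(f-\beta)-D(f)\big)\Phi(\beta)\,d\beta+(\kappa-1)D(f)+\mu\sigma^2 .
$$

On $[-B,B]$, the difference under the integral has modulus at most $\omega(B)$. On the complement, where $\Phi$ has mass $1-\bar\lambda$, its modulus is at most $M$. ∎

### B. Proof of Theorem 2

*Proof of (7).* Isserlis' formula for Gaussian fourth moments [12] gives

$$
\operatorname{Var}\{\widehat D_n(f)\}=\frac1{K^2}\sum_{k,j=1}^K\Big(\big|\mathbb E[Z_k\overline{Z_j}]\big|^2+\big|\mathbb E[Z_kZ_j]\big|^2\Big).
$$

For fixed $k$, the two lines of (6) are the coefficients of the function $S(\beta)U_k(f-\beta)$ in the orthonormal systems $\{U_j(f-\beta)\}_j$ and $\{\overline{U_j(f+\beta)}\}_j$. Applying Bessel's inequality to each system and summing over $k$, we get

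$$
\operatorname{Var}\{\widehat D_n(f)\}\le\frac2K\int S(f-\beta)^2\,\Phi(\beta)\,d\beta\le\frac2K\,(\kappa R+\mu\sigma^2)^2 .
$$

The last step is the triangle inequality in $L^2(\Phi)$.

*Proof of (8).* Let $\theta:=2\alpha/(1+\alpha)<1$. By Proposition 3 below, $\mu_n$ and $\kappa_nD^\theta$ are nondecreasing functions of the value of $D$. Taking frequencies $\beta$ with $D(\beta)\ge D(f)$ and $D(\beta)\to M$ gives

$$
\sup_\beta\{\kappa_n(\beta)D(\beta)+\mu_n(\beta)\sigma^2\}\ge\kappa\,D(f)^\theta M^{1-\theta}+\mu\sigma^2 .
$$

By (7), it suffices to have $R\le D(f)^\theta M^{1-\theta}$. If $D(f)=M$, this always holds. Otherwise the right side exceeds $D(f)$, and it is enough to show that $R\to D(f)$ as $B\to0$, uniformly in $W$ and $K$.

The Fourier transform of the eigenvector equation for $u^{(k)}$ is

$$
\lambda_kU_k(\beta)=\int_{-B}^B\Big(\sum_{l=0}^{W-1}e^{-i2\pi(\beta-\zeta)l}\Big)U_k(\zeta)\,d\zeta .
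$$

For $B<|\beta|\le1/2$, the geometric sum has modulus at most $1/(2(|\beta|-B))$. Also $\int_{-B}^B|U_k|\le\sqrt{2B}$ and $\lambda_k\ge1/2$. Hence $\Phi(\beta)\le 2B/(|\beta|-B)^2$. The mass of $\Phi$ outside any fixed neighborhood of $0$ thus tends to zero with $B$, uniformly in $W$ and $K$. Since $D$ is bounded and continuous at $f$, it follows that $R\to D(f)$. ∎

## Appendix B: Parameter Dependence of $\kappa_n(f)$ and $\mu_n(f)$

### A. Monotonicity in $q$

By (3) and (4), $\kappa_n$ and $\mu_n$ depend on frequency only through the value of $q$, which is proportional to $D$.

**Proposition 3.** *With $\theta=2\alpha/(1+\alpha)$, both $\mu_n$ and $\kappa_nq^\theta$ are nondecreasing in $q$.*

*Proof.* If $\alpha=0$, then $\kappa_n=\mu_n=\eta^2$, which increases with $q=p$. Otherwise (3) gives $0<\gamma<\alpha$ and

$$
\eta=b\Big(1-\frac\gamma\alpha\Big),\qquad cq=\frac{\alpha(1-\gamma)^2}{\gamma}-(1-\alpha)^2 .
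$$

Let a prime denote $\gamma\,d/d\gamma$. Then

$$
(\log\eta^2)'=-\frac{2\gamma}{\alpha-\gamma}\le-\frac{2\gamma}{1-\gamma},\qquad
(\log q)'=-\frac{\alpha(1-\gamma^2)}{\gamma\,cq}\le-\frac{1+\gamma}{1-\gamma}. \tag{9}
$$

So $q$ decreases in $\gamma$, and we must show that $\mu_n$ and $\kappa_nq^\theta$ do too.

Put $g_s=\gamma^{|s|}$ for $1-n\le s\le N-n$, and $g_s=0$ for all other integers $s$. Then $\mu_n=\eta^2\sum_sg_s^2$ and $\kappa_n=\eta^2\|g\|^2$, where $\|x\|^2:=\sum_{s,t}x_sx_t\alpha^{|s-t|}$. Since $\alpha^{|s-t|}$ is a covariance, $\|\cdot\|$ obeys the triangle inequality on summable sequences. It is also shift-invariant, and monotone on nonnegative sequences.

For every $s$,

$$
g_s'=|s|\,g_s\le\sum_{j\ne0}\gamma^{|j|}g_{s-j}. \tag{10}
$$

Indeed, if $g_s\neq0$, each of the $|s|$ nonzero integers $j$ from $0$ to $s$ contributes exactly $g_s$.

Taking norms in (10) gives $\|g'\|\le\frac{2\gamma}{1-\gamma}\|g\|$. Summing (10) over $s$, with $\gamma^2$ in place of $\gamma$, gives $\sum_s|s|g_s^2\le\frac{2\gamma^2}{1-\gamma^2}\sum_sg_s^2$. Combining these with (9),

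$$
(\log\mu_n)'\le\frac{4\gamma^2}{1-\gamma^2}-\frac{2\gamma}{1-\gamma}<0,\qquad
\big(\log(\kappa_nq^\theta)\big)'\le\frac{2\gamma-\theta(1+\gamma)}{1-\gamma}<0,
$$

where the last inequality holds because $\gamma<\alpha$. ∎

### B. Necessity of the Bandwidth Restriction

This example justifies Remark 2 and is not used in the proofs. Fix $W,B,K,c,\sigma^2$ and $1<n<N$. Both sides of (8) scale as $b^4$, so take $b=1$. Let $f=0$ and $\alpha=0.9$, and choose $D(0)$ so that $\gamma=0.18$ at $f=0$. Keeping only the terms of (4) with $|s-n|+|t-n|\le1$ gives

$$
\kappa_n(0)\ge\eta^2(1+4\alpha\gamma)=0.64\times1.648>1.05 .
$$

Let $D$ be even and continuous, with $D(0)\le D\le M$, and with $D(\beta)=M$ for $\varepsilon\le|\beta|\le1/2$.

By Proposition 3, the supremum in (8) is attained where $D=M$, so it does not depend on $\varepsilon$. At those frequencies, $\gamma\to0$ and $\kappa_n,\mu_n\to1$ as $M\to\infty$. Fix $M$ so large that the supremum is less than $1.05M$.

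Now let $\varepsilon\to0$. The $Z_k$ are real, and by (6) their covariance matrix tends to $(\kappa_n(0)M+\mu_n(0)\sigma^2)I$. Hence

$$
\operatorname{Var}\{\widehat D_n(0)\}\to\frac2K\big(\kappa_n(0)M+\mu_n(0)\sigma^2\big)^2>\frac2K(1.05M)^2,
$$

and (8) fails for small $\varepsilon$.
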